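# Test sets and the Chvátal rank of bounded integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that the test set of an integer matrix controls how many rounds of cutting planes its bounded integer programs need. Let $A$ have $n$ columns. Suppose that in each coordinate the elements of its Graver basis take at most $\nu$ different absolute values in any interval $[\alpha,2\alpha]$. We prove that every polytope $\{x: Ax=b,\ l\le x\le u\}$ with integral $b,l,u$ has Chvátal rank $O(n^{13}\nu\log 2\nu)$, however large the numbers involved are. Apart from a polynomial factor in $n$, the rank is thus at most almost linear in the cardinality of the Graver basis. This dependence is optimal up to the logarithm. Conversely, for matrices of fixed corank, the cardinality of the Graver basis is bounded by a polynomial in the encoding length of $A$ and the largest Chvátal rank of these polytopes.

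## 1 Introduction

Optimality in integer programming can be certified by test sets or by valid inequalities. Let $A\in\mathbb Z^{m\times n}$ have rank $m$ and *corank* $r=n-m\ge1$. For $b\in\mathbb Z^m$, $l,u\in\mathbb Z^n$ and $c\in\mathbb R^n$ consider

$$(IP)\qquad \max cx:\ Ax=b,\ l\le x\le u,\ x\in\mathbb Z^n .$$

A *test set* contains an improving feasible step for every feasible point that is not optimal. The *Graver basis* $\mathcal G_A$ is a test set for all $b,l,u,c$ at once [Gra75].

The polyhedral approach starts from the polytope

$$P=P(b,l,u)=\{x\in\mathbb R^n: Ax=b,\ l\le x\le u\}$$

and adds inequalities until it reaches $P_I=\operatorname{conv}(P\cap\mathbb Z^n)$. The *Chvátal closure* $P'$ consists of the points that satisfy $dx\le\lfloor\max_{p\in P}dp\rfloor$ for all integral $d$. Its iterates are denoted by $P^{(t)}$. The *Chvátal rank* $\operatorname{rk}(P)$ is the least $t$ with $P^{(t)}=P_I$. We write $\operatorname{rk}(A)$ for the supremum of $\operatorname{rk}(P(b,l,u))$ over all integral $b,l,u$. Bounded programs in inequality form are included by passing to the matrix $(A\mid I)$.

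Thomas and Weismantel [TW95] asked how information on test sets can be converted into information on inequalities, and vice versa. They pointed to the Chvátal procedure as a place where the two meet. We give such a conversion in both directions.

In Section 2 we introduce the *density* $\nu(A)$, which counts the different numbers of comparable size in one coordinate of $\mathcal G_A$. It is at most the cardinality of $\mathcal G_A$ and at most its largest entry $\gamma(A)$, and it can be far smaller than both. We show that small density yields an exchange property for integer solutions.

Section 3 derives the main result,

$$\operatorname{rk}(A)=O\big(r^{10}n^3\,\nu(A)\log 2\nu(A)\big).$$

The earlier general bounds on the Chvátal rank of a matrix depend on the size of its entries and are exponential in the dimension.

Finally, Section 4 proves the converse estimate

$$|\mathcal G_A|\le\binom nr\big(3+8r(\operatorname{rk}(A)+1)\ln\gamma(A)\big)^r .$$

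Hence, in fixed corank, the Graver basis has polynomial size exactly when polynomially many Chvátal rounds always suffice. All implied constants in this paper are absolute.

## 2 An exchange property of test set elements

Let $L=\{x\in\mathbb Z^n: Ax=0\}$. Write $g\sqsubseteq a$ if $g_ia_i\ge0$ and $|g_i|\le|a_i|$ for all $i$. The Graver basis $\mathcal G_A$ is the set of $\sqsubseteq$-minimal elements of $L\setminus\{0\}$. Every $a\in L$ is a sum of elements $g\in\mathcal G_A$ with $g\sqsubseteq a$, repetitions allowed.

For $g\in\mathcal G_A$, the only points of $L$ in the box with opposite corners $0$ and $g$ are these two corners. Therefore, even for a single generic $c$, a set that is a test set for all $b,l,u$ contains $g$ or $-g$. The following quantity is thus visible in every such test set.

**Definition 2.1** *Let $S_i=\{|g_i|: g\in\mathcal G_A\}\setminus\{0\}$. The* density *of $\mathcal G_A$ is*

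$$\nu(A)=\max_{1\le i\le n}\ \max_{\alpha>0}\ \big|S_i\cap[\alpha,2\alpha]\big| .$$

Throughout this section we put

$$\nu=\nu(A),\qquad \beta=\lceil\log_2 2n\rceil,\qquad K=\lceil 10\,n^{5/2}\beta\nu\rceil .$$

For $v\in L\setminus\{0\}$ with support $J$, we measure the coordinates in $J$ in units of $v$:

$$\bar x_i=x_i/v_i\quad(i\in J),\qquad \|x\|_v=\Big(\sum_{i\in J}\bar x_i^{\,2}\Big)^{1/2}.$$

The proof of the next lemma combines Voronoi's device of shortest vectors in a class modulo $2L$ with the threshold argument of the isolation lemma [MVV87].

**Lemma 2.2** *Let $v\in L\setminus\{0\}$ have support $J$. For every $a\in L$ there is $a'\in a+2L$ with $\|a'\|_v\le K$ and $|a'_i|\le|a_i|$ for all $i\notin J$.*

**Proof.** Let $Y=\{x\in a+2L: |x_i|\le|a_i| \text{ for } i\notin J\}$ and $D=\min_{x\in Y}\|x\|_v$. We may assume $D>0$. For positive weights $w\in\mathbb R^J$, call $x\in Y$ *$w$-shortest* if it minimizes $\sum_{i\in J}w_i\bar x_i^{\,2}$. Such a vector has two properties.

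First, $|x_i|\in S_i\cup\{0\}$ for each $i\in J$. To see this, write $x$ as a sum of Graver elements $g\sqsubseteq x$. Suppose two summands are nonzero in coordinate $i$, and let $g$ be one of them. Passing from $x$ to $x-2g$ increases no coordinate in absolute value and strictly decreases the $i$-th. This contradicts the choice of $x$.

Second, comparison with the vectors $x\pm2v\in Y$ gives

$$\Big|\sum_{i\in J}w_i\bar x_i\Big|\le\sum_{i\in J}w_i. \tag{1}$$

Let $\varepsilon=1/(2n\beta\nu)$. Call $w\in[1,2]^J$ *unstable at $i$* if some $w$-shortest $x$ with $|\bar x_i|\ge D/\sqrt n$ ceases to be shortest when $w_i$ is increased by $\varepsilon$. For $w\in[1,2]^J$, every $w$-shortest $x$ has $\|x\|_v\le\sqrt2D$. The relevant values $\alpha=|\bar x_i|$ therefore lie in $[D/\sqrt n,\sqrt2D]$. By the first property there are at most $\beta\nu$ of them.

Fix all weights except $w_i$. The minimum weight of a vector of $Y$ with $|\bar x_i|=\alpha$ is an affine function of $w_i$, and the vectors attaining it do not depend on $w_i$. The values of $w_i$ for which this function is the overall minimum form an interval. Instability with the value $\alpha$ requires $w_i$ to lie within $\varepsilon$ of the right end of that interval. Hence the weights that are unstable at $i$ have measure at most $\beta\nu\varepsilon=1/(2n)$.

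It follows that some $w\in[1,2]^J$ is unstable at no index. Take a $w$-shortest $x$. Since $\|x\|_v\ge D$, some $i$ has $|\bar x_i|\ge D/\sqrt n$. Inequality (1) holds for $x$ both before and after $w_i$ is increased by $\varepsilon$. Thus $\varepsilon|\bar x_i|\le4n+\varepsilon\le5n$, and $D\le5n^{3/2}/\varepsilon\le K$. ∎

The lemma allows two integer solutions to be replaced by two others that have the same sum and are close on $J$. As a result, $P$ cannot extend far beyond $P_I$ along a lattice direction.

**Theorem 2.3** *Let $P=P(b,l,u)$, $y\in P_I$ and $v\in L$. If $y+2Kv\in P$, then $y+Kv\in P_I$.*

**Proof.** Assume $v\ne0$ and let $J$ be its support. The points $y$ that satisfy the hypothesis form a rational polytope, so it suffices to treat rational $y$. Let

$$X=\{x\in\mathbb Z^n: Ax=b,\ l_i\le x_i\le u_i\text{ for } i\notin J\}.$$

This set is invariant under translation by $v$. Hence $y+Kv$ is the average of a finite list of points of $X$. Among the lists of that length with that average, choose one that minimizes the sum of the values $\|z\|_v^2$. A minimum exists because these sums are nonnegative rationals with a common denominator.

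Let $z,z'$ belong to the list, and apply Lemma 2.2 to $a=z'-z$. The two points $(z+z'\pm a')/2$ are integral and solve $Ax=b$. Their coordinates outside $J$ lie between those of $z$ and $z'$, so both belong to $X$. Substituting them for $z,z'$ preserves the average and changes the sum of squares by $(\|a'\|_v^2-\|a\|_v^2)/2$. By minimality, $\|z'-z\|_v\le K$.

Consequently every $z$ in the list satisfies $|z_i-(y_i+Kv_i)|\le K|v_i|$ for $i\in J$. So $z_i$ lies between $y_i$ and $y_i+2Kv_i$, and hence in $[l_i,u_i]$. The list therefore consists of integer points of $P$. ∎

For the faces of $P_I$ this has the following consequence.

**Corollary 2.4** *Let the valid inequality $dx\le d_0$ define a nonempty face $F$ of $P_I$, and let $v\in L$ satisfy $dv>0$. There is an index $i$ with $v_i\ne0$ such that, on all of $F$, the variable $x_i$ is within $2nK|v_i|$ of $u_i$ (if $v_i>0$) or of $l_i$ (if $v_i<0$).*

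**Proof.** Otherwise choose a violating point of $F$ for each $i$ in the support of $v$, and let $y\in F$ be the average of these points. Then $y+2Kv\in P$. Hence $y+Kv\in P_I$, although $d(y+Kv)>d_0$. ∎

## 3 From the linear relaxation to the integer hull

Up to translation and slack variables, the polytopes $P(b,l,u)$ are the fibers of the Lawrence lifting of $A$. The edge directions of the state polytope of that lifting correspond to the elements of $\mathcal G_A$ [ST97]. Thus $\operatorname{rk}(A)$ counts the rounds that carry every linear fiber to its integer fiber. This is the passage from the secondary polytope to the state polytope considered in [TW95]. The following is known about its length.

1. Every rational polytope has finite rank [Chv73]. For polytopes without integer points the rank is bounded by a function of the dimension, and the bound in [CCT87] grows faster than exponentially.
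2. The rank is bounded in terms of the constraint matrix alone [CGST86]. The resulting bound is $(n\|A\|_\infty)^{O(n^2)}$, see [ER25].
3. In the $0/1$ cube the maximum rank is $\Theta(n^2)$ [ES03], [RS17], [DP26]. Outside the cube it can be exponential in the encoding length, already in the plane. For the stronger split cuts, a polynomial bound on the rank is proved in [BN26].
4. If $x\in P$, $v$ is integral and $t$ is the least nonnegative number with $x-tv\in P_I$, then $\operatorname{rk}(P)\ge t$ [CCH89], [CDDFG15, Lemma 5]. In [CDDFG15], lattice directions are used to characterize the integer hulls that have relaxations of unbounded rank.

Our main result is the following.

**Theorem 3.1** *For all integral $b,l,u$, the polytope $P(b,l,u)$ has Chvátal rank $O\big(r^{10}n^3\,\nu(A)\log2\nu(A)\big)$.*

Theorem 2.3 limits the obstruction described in item 4. We have to show that nothing else delays the procedure by more than a polynomial factor.

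Until the proof of Theorem 3.1, $P$ denotes an arbitrary rational polytope in $\mathbb R^r$. Its closures are rational polytopes, and $F'=P'\cap F$ for every face $F$ [Schr86, Section 23.1]. We write

$$h_t(d)=\max\{dx: x\in P^{(t)}\},\qquad h_I(d)=\max\{dx:x\in P_I\}.$$

Two facts from the geometry of numbers are needed. They extend to sets that are not full-dimensional by a slight enlargement.

* *Flatness* [RR23]. There is $\omega=O(r\log^2 2r)$ with the following property. For $1\le s\le r$, a compact convex set in $\mathbb R^s$ without integer points has width at most $\omega$ in some primitive integer direction.
* *Transference.* Let $D=-D$ be a compact convex set in $\mathbb R^s$ that contains no nonzero point of a given lattice of rank $s$. Then the dual lattice contains $s$ linearly independent vectors $e$ with $\max_{x\in D}ex\le s^{3/2}$. This follows from John's theorem and the Euclidean inequality $\lambda_1(\Lambda)\lambda_s(\Lambda^*)\le s$ of [Ban93].

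The bound of [CCT87] is too weak for our purpose, so we first prove a polynomial one.

**Lemma 3.2** *There is an integer $t_0=O(r^4\log^5 2r)$ such that $P^{(t_0)}=\emptyset$ whenever $P$ contains no integer point.*

**Proof.** Suppose $P^{(2T)}\ne\emptyset$ with $T\ge1$, and put $M=1+\sqrt{2T\ln4r}$. We describe a random process on objective functions. It starts at $t=2T$, and each step lowers $t$ by $2$. A state consists of the following data.

* Vectors $e_1,\dots,e_j$ that extend to a basis of $\mathbb Z^r$. We write $W_i$ for the span of the first $i$ of them.
* Real vectors $v_1,\dots,v_j$ such that $e_i-v_i$ is a combination of $v_1,\dots,v_{i-1}$ with coefficients in $[-1,1]$.
* Vectors $a_i\in W_{i-1}$ and points $y_i\in P$ with $h_0(a_i\pm v_i)\le(a_i\pm v_i)y_i+\omega$ for both signs.
* Numbers $\xi_1,\dots,\xi_j$ such that $c=\sum_i(Ma_i+\xi_iv_i)$ is integral.

The potential of the state is

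$$\Psi=h_t(c)-\sum_{i\le j}(Ma_i+\xi_iv_i)y_i .$$

If all $|\xi_i|\le M$, then $Ma_i+\xi_iv_i$ is $M$ times a convex combination of the vectors $a_i\pm v_i$. Since $h_t\le h_0$ and $h_0$ is sublinear, we then have

$$\Psi\le rM\omega. \tag{2}$$

Initially $j=0$, $c=0$ and $\Psi=0$. There are two kinds of steps.

*Moving.* Suppose that $h_{t-2}(c+e_i)+h_{t-2}(c-e_i)\ge2h_t(c)+\frac12$ for some $i\le j$. Replace $c$ by $c\pm e_i$ with a uniformly random sign. Each of the numbers $\xi_1,\dots,\xi_j$ changes by at most $1$, with mean zero. The expected gain in $\Psi$ is at least $\frac14$.

*Extending.* Suppose there is no such $i$. Let $x$ maximize $c$ over $P^{(t)}$ and let $y$ maximize $c$ over $P^{(t-1)}$. We claim that $e_iy\in\mathbb Z$ for all $i\le j$.

The numbers $h_{t-2}(d)-dx$ are nonnegative, and their sum over $d=c\pm e_i$ is less than $\frac12$. By convexity the value at $d=c$ is less than $\frac12$ as well. For these three vectors $d$ we obtain

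$$dx\le\lfloor h_{t-1}(d)\rfloor\le h_{t-1}(d)\le\lfloor h_{t-2}(d)\rfloor<dx+1 ,$$

so $h_{t-1}(d)$ is an integer. Therefore $h_{t-1}(c+e_i)+h_{t-1}(c-e_i)-2h_{t-1}(c)$ is an integer in $[0,\frac12)$, and it vanishes. This forces equality in the two inequalities $\pm e_iy\le h_{t-1}(c\pm e_i)-h_{t-1}(c)$, which proves the claim.

As $y$ is not integral, $j<r$. The section $\{p\in P: e_ip=e_iy \text{ for } i\le j\}$ has no integer point and lies in an integer translate of $W_j^\perp$. By flatness it has width at most $\omega$ in a direction $e$ such that $e_1,\dots,e_j,e$ extend to a basis of $\mathbb Z^r$. Linear programming duality gives $a^+,a^-\in W_j$ with

$$h_0(a^\pm\pm e)\le(a^\pm\pm e)y+\omega .$$

Put

$$a_{j+1}=\tfrac12(a^++a^-),\qquad v_{j+1}=e+\tfrac12(a^+-a^-),\qquad y_{j+1}=y .$$

Every vector of $W_j$ can be made integral by adding multiples of $v_j,v_{j-1},\dots,v_1$ in this order, as in [Bab86]. The multiple of $v_i$ is used to round the coefficient of $e_i$ to a neighbouring integer. All multipliers lie in $[-1,1]$, and with randomized rounding they have mean zero.

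Rounding $v_{j+1}-e$ in this way and adding $e$ gives a suitable $e_{j+1}$. Rounding $c+Ma_{j+1}$ at random gives the new objective $c'$, with $\xi_{j+1}=0$. Again each $\xi_i$ changes by at most $1$, with mean zero. Moreover

$$\mathbb E\,h_{t-2}(c')\ge\mathbb E\,c'y=cy+Ma_{j+1}y\ge h_t(c)+Ma_{j+1}y_{j+1},$$

so $\Psi$ does not decrease in expectation.

We stop after $T$ steps, or as soon as some $|\xi_i|$ exceeds $M-1$. Each $\xi_i$, taken to be $0$ before its creation, is a martingale with increments at most $1$ in absolute value. By the maximal form of Azuma's inequality, an early stop has probability at most $2r\exp(-(M-1)^2/2T)=\frac12$. At most $r$ steps are extensions, so the final potential has expectation at least $(T/2-r)/4$. The final state satisfies (2). Hence $T\le2r+8rM\omega$, which gives $T=O(r^2\omega^2\log2r)$. ∎

From now on let $P_I\neq\emptyset$, and let $\Gamma_t(d)=h_t(d)-h_I(d)$ be the *gap* of $d$ after $t$ rounds. The next lemma is the standard argument on faces from [Chv73] and [CGST86].

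**Lemma 3.3** *If $d$ is integral and $t'\ge t+1+(t_0+1)\Gamma_t(d)$, then $\Gamma_{t'}(d)=0$.*

**Proof.** After one round we have a valid inequality $dx\le\delta$ with $\delta$ integral. If $\delta>h_I(d)$, the face on which $dx=\delta$ contains no integer point. It disappears within $t_0$ rounds, and one more round gives $dx\le\delta-1$. Repeat this until $\delta=h_I(d)$. ∎

The gaps themselves may be huge. We reduce them by scaling the objective, as in [ES03], and by Diophantine approximation, as in [FT87]. Both methods fail when the polytope is long in a lattice direction. We collect such directions one at a time and project them away.

**Proposition 3.4** *Let $k\ge1$. Suppose that $y\in P_I$, $v\in\mathbb Z^r$ and $y+kv\in P$ always imply $y+v\in P_I$. Then $\operatorname{rk}(P)=O(r^{10}k\log2k)$.*

**Proof.** Put

$$\eta=\frac1{2r},\qquad k_j=2k(1-\eta)^j,\qquad H=12rk,\qquad R=r^{5/2}H .$$

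Note that $k\le k_j\le2k$ for $0\le j\le r$. A *$j$-frame* consists of a point $x$, a rational subspace $U$ of dimension $j$, and a convex set $B=-B\subseteq U$ such that

$$B+(U\cap\mathbb Z^r)=U,\qquad x+k_jB\subseteq P,\qquad x\notin P_I+U .$$

Every point of $P\setminus P_I$ gives a $0$-frame, and there is no $r$-frame. We shall find an integer $\tau=O(rRt_0\log R)$ such that a $j$-frame with $x\in P^{(s+\tau)}$ yields a $(j+1)$-frame with its point in $P^{(s)}$. Then $P^{(r\tau)}=P_I$, and $r\tau=O(r^{10}k\log2k)$.

Let such a $j$-frame be given. Since $P_I+U$ is a rational polyhedron, some integral $d\in U^\perp$ satisfies $dx>h_I(d)$. Choose one with the smallest gap $\Gamma_s(d)$. This is possible because the gaps have a common denominator. Write $\Gamma_t=\Gamma_t(d)$, and note that $\Gamma_s>0$. Let $z$ be an integer point that maximizes $d$ over $P_I$, and put

$$C=\{p\in P^{(s)}: d(p-z)\ge-\Gamma_s\}.$$

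*Claim. There are $p_1,p_2\in C$ such that $w=(p_2-p_1)/H$ is congruent modulo $U$ to an integer vector outside $U$.*

Suppose not. Apply transference to the image of $(C-C)/H$ in $\mathbb R^r/U$. We obtain integer vectors $e_1,\dots,e_{r-j}$ that form a basis of $U^\perp$, such that the widths of $C$ in these directions sum to at most $R$.

Let $f=\sum\theta_ie_i$ with all $|\theta_i|\le\theta$, where $\theta>0$. Let $t\ge s$ and $\lambda\Gamma_t\ge\theta R$. Then $d'=\lambda d+f$ satisfies

$$h_t(d')\le d'z+\lambda\Gamma_t+\theta R,\qquad h_I(d')\le d'z+\theta R. \tag{3}$$

Indeed, a point $p\in P^{(t)}$ with $d(p-z)\ge-\Gamma_t$ lies in $C$, so $f(p-z)\le\theta R$. This gives both estimates for such points. For any other $p\in P^{(t)}$, the segment from $z$ to $p$ contains a point $p'$ with $d(p'-z)=-\Gamma_t$. There $d'(p'-z)\le0$, and hence $d'(p-z)\le0$.

We first show that $\Gamma_s<N+1$, where $N=\lceil2R\rceil^r$. Assume the contrary. Consider the fractional parts of the coordinates of the vectors $(i/\Gamma_s)d$, $0\le i\le N$, in the basis $e_1,\dots,e_{r-j}$. The pigeonhole principle gives an integer vector $d'=\lambda d+f$ with $\theta=1/(2R)$ and $1\le\lambda\Gamma_s\le\Gamma_s-1$.

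The estimates (3) apply both to $d'$ and to $d''=d-d'=(1-\lambda)d-f$. The second estimate and integrality show that $z$ maximizes both vectors over $P_I$. So $h_I(d')+h_I(d'')=h_I(d)<dx$, and one of the two vectors separates $x$ from $P_I$. By the first estimate its gap is at most $\Gamma_s-\frac12$. This contradicts the choice of $d$.

Next let $t\ge s$ with $\Gamma_t>0$, and put $\lambda=4R/\Gamma_t$. Rounding its coordinates up and down expresses $\lambda d$ as a convex combination of integer vectors $d'=\lambda d+f$ with $\theta=1$. By (3), each of them has gap $\Gamma_t(d')\le5R$. By Lemma 3.3 and (3), all inequalities $d'(p-z)\le R$ are valid after $O(Rt_0)$ further rounds. Their convex combination is $d(p-z)\le\Gamma_t/4$.

Thus $O(r\log R)$ repetitions bring the gap of $d$ below $1$, and one more round closes it. Let $\tau=O(rRt_0\log R)$ bound the total number of rounds. Then $x\in P^{(s+\tau)}$ contradicts $dx>h_I(d)$. The claim follows.

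Now let $p^*$ maximize $d$ over $P^{(s)}$ and put $p_0=\frac23p^*+\frac16(p_1+p_2)$. The endpoints of the segment $p_0+[-2rk,2rk]\,w$ are $\frac23p^*+\frac13p_1$ and $\frac23p^*+\frac13p_2$. So this segment lies in $P^{(s)}$ and strictly above the hyperplane $dp=dz$. The set $x+k_jB$ also lies strictly above that hyperplane, because $d\in U^\perp$. Define

$$x'=(1-\eta)x+\eta p_0,\qquad U'=U+\mathbb Rw,\qquad B'=B+[-\tfrac12,\tfrac12]\,w .$$

Then $x'\in P^{(s)}$. By the claim, $U'$ is rational of dimension $j+1$, and $B'+(U'\cap\mathbb Z^r)=U'$. Since $k_{j+1}/(2\eta)\le2rk$, convexity gives

$$x'+k_{j+1}B'\subseteq\{p\in P: dp>dz\}. \tag{4}$$

It remains to show that $x'\notin P_I+U'$. Otherwise let $y$ maximize $d$ over $P_I\cap(x'+U')$. Choose $v\in U'\cap\mathbb Z^r$ with $v-(x'-y)/k\in B'$. Then $y+kv\in x'+kB'$. By (4), $y+kv\in P$ and $dv>0$. The hypothesis gives $y+v\in P_I$, contrary to the choice of $y$. ∎

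**Proof of Theorem 3.1.** If $Ax=b$ has no integer solution, some combination of its equations has integer coefficients and a fractional right-hand side. Then $P'=\emptyset$.

Otherwise identify the integer solutions with $\mathbb Z^r$ by a lattice basis of $L$. Every integral linear form on $L$ extends to $\mathbb Z^n$, so this identification respects Chvátal closures. If $P_I=\emptyset$, apply Lemma 3.2. If not, Theorem 2.3 and convexity give the hypothesis of Proposition 3.4 with $k=2K$. Finally, $K\log2K=O(n^3\nu\log2\nu)$. ∎

**Corollary 3.5** *Let $\Delta$ be the largest absolute value of an $m\times m$ minor of $A$. Theorem 3.1 remains true with $\nu(A)$ replaced by $|\mathcal G_A|$, by $\gamma(A)$, or by $r\Delta$.*

**Proof.** Clearly $\nu(A)\le|\mathcal G_A|$ and $\nu(A)\le\gamma(A)$. The entries of a circuit are at most $\Delta$ in absolute value, by Cramer's rule. By Carathéodory's theorem and minimality, a Graver element is a sign-compatible combination of at most $r$ circuits with coefficients in $[0,1]$. Hence $\gamma(A)\le r\Delta$. ∎

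**Remarks 3.6** Theorem 3.1 bounds the number of rounds, not the number of cuts in a round. It uses the Graver basis, that is, the universal Gröbner basis of the Lawrence lifting. We make no claim for the smaller universal Gröbner basis of $A$ itself. The exponents of $r$ and $n$ have not been optimized.

## 4 From the Chvátal rank to test sets

We now pass from inequalities to test sets. Small rank means that no Graver element dominates a large multiple of a nonzero kernel vector. This forces the Graver elements to be far apart on a logarithmic scale.

**Lemma 4.1** *Let $g\in\mathcal G_A$, $v\in L\setminus\{0\}$ and $k\ge2$. If $k|v_i|\le|g_i|$ for all $i$, then $\operatorname{rk}(A)\ge k/2$.*

**Proof.** Let $P$ be the intersection of the real kernel of $A$ with the box whose opposite corners are $0$ and $g$. Then $P_I$ is the segment $[0,g]$, and $(g+kv)/2\in P$. By the minimality of $g$, the vector $v$ is not parallel to $g$. So the line $g/2+\mathbb Rv$ meets $P_I$ only in $g/2$. Now apply item 4 of Section 3. ∎

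**Theorem 4.2** *Every matrix $A$ of corank $r$ satisfies*

$$|\mathcal G_A|\le\binom nr\big(3+8r(\operatorname{rk}(A)+1)\ln\gamma(A)\big)^r .$$

**Proof.** Put $k=2\operatorname{rk}(A)+2$ and $\varepsilon=1/(rk)$. For $g\in\mathcal G_A$, let $V$ be the space of real kernel vectors whose support lies in that of $g$, and let $s=\dim V$.

Choose a set $I_0$ of $r-s$ zero coordinates of $g$ whose vanishing defines $V$ within the kernel. Choose a set $I_1$ of $s$ nonzero coordinates of $g$ for which the forms $x_i/g_i$ have the largest absolute determinant on $V$. By Cramer's rule,

$$|x_j|\le|g_j|\sum_{i\in I_1}|x_i/g_i|\qquad\text{for all } x\in V\text{ and all } j. \tag{5}$$

Label $g$ by the set $I_0\cup I_1$, by the signs of $g$ on this set, and by the integers $\lfloor\log_{1+\varepsilon}|g_i|\rfloor$ for $i\in I_1$. Since $\ln(1+\varepsilon)\ge\varepsilon/2$, the number of labels is at most the asserted bound.

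Suppose $g'$ has the same label as $g$. Then $v=g'-g$ vanishes on $I_0$, so $v\in V$. Also $|v_i|\le\varepsilon|g_i|$ for $i\in I_1$. By (5), $k|v_j|\le|g_j|$ for all $j$. Since $k/2>\operatorname{rk}(A)$, Lemma 4.1 forces $v=0$. ∎

The number $\ln\gamma(A)\le\ln(r\Delta)$ is polynomial in the encoding length of $A$. Together with Corollary 3.5 this gives the following equivalence.

**Corollary 4.3** *For a family of integer matrices of fixed corank, the following are equivalent.*

*(i) $|\mathcal G_A|$ is bounded by a polynomial in the encoding length of $A$.*

*(ii) $\operatorname{rk}(A)$ is bounded by a polynomial in the encoding length of $A$.*

*The implication from (i) to (ii) holds without any restriction on the corank.*

The implication from (ii) to (i) needs the restriction. Incidence matrices of directed graphs have $\operatorname{rk}(A)=0$, while their Graver bases contain all cycles. Two further examples show how tight the estimates are.

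### 4.1 Example: a knapsack equation

Let $A=(1,\dots,1,2k)$ with $r\ge2$ ones and an integer $k\ge2$. The Graver basis consists of the differences of two of the first $r$ unit vectors, and of the vectors $\pm(a,-1)$ with $a\in\mathbb N^r$ of coordinate sum $2k$. Hence $\nu(A)=k+1$ and $\gamma(A)=2k$.

For $r=2$ we have $|\mathcal G_A|=4k+4$. Lemma 4.1 with $g=(k,k,-1)$ and $v=(1,-1,0)$ gives $\operatorname{rk}(A)\ge k/2$. So the dependence on $\nu(A)$ in Theorem 3.1, and on $|\mathcal G_A|$ in Corollary 3.5, is optimal up to the logarithm.

For any fixed $r$, the cardinality $|\mathcal G_A|$ has order $k^{r-1}$, while Theorem 3.1 bounds the rank by a constant times $k\log k$. So the exponent $r$ in Theorem 4.2 cannot be lowered below $r-1$.

### 4.2 Example: Fibonacci coefficients

Let $F_{-1}=1$, $F_0=0$, $F_1=1,\dots$ be the Fibonacci numbers, and let $A=(F_{q+1},F_q,1)$ with $q\ge3$. The vectors

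$$p_j=\big(F_j,\,-F_{j+1},\,(-1)^jF_{q-j}\big),\qquad -1\le j\le q,$$

belong to $L$. List the vectors with odd $j<q$ in increasing order, then $p_q$, then those with even $j<q$ in decreasing order, and finally $-p_{-1}$. Any two consecutive vectors in this list are sign-compatible and form a basis of $L$. The cones they span, together with their negatives, cover the kernel. Hence $\mathcal G_A\subseteq\{\pm p_j\}$. Comparing the second and third coordinates shows that $p_1,\dots,p_{q-2}$ are indeed minimal.

All absolute values in $\mathcal G_A$ are Fibonacci numbers, so $\nu(A)\le2$. By Theorem 3.1, $\operatorname{rk}(A)$ is bounded by a constant independent of $q$, although $|\mathcal G_A|$ grows linearly and $\gamma(A)$ exponentially in $q$. Thus the density can give a stronger bound than both the cardinality and the norm of the test set. The example also shows that the dependence on $\gamma(A)$ cannot be removed from Theorem 4.2.
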